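\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\T}{^\mathsf{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\irg}[2]{[#1\!:\!#2]}
\newcommand{\x}{\mathbf x}
\newcommand{\hx}{\hat{\mathbf x}}
\newcommand{\y}{\mathbf y}
\newcommand{\z}{\mathbf z}
\newcommand{\e}{\mathbf e}
\newcommand{\g}{\mathbf g}
\newcommand{\h}{\mathbf h}
\newcommand{\n}{\mathbf n}
\newcommand{\m}{\mathbf m}
\newcommand{\bb}{\mathbf b}
\newcommand{\cc}{\mathbf c}
\newcommand{\rr}{\mathbf r}
\newcommand{\uu}{\mathbf u}
\newcommand{\oo}{\mathbf o}
\newcommand{\bxi}{\boldsymbol\xi}
\newcommand{\Ab}{\mathsf A}
\newcommand{\Bb}{\mathsf B}
\newcommand{\Cb}{\mathsf C}
\newcommand{\Fb}{\mathsf F}
\newcommand{\Gb}{\mathsf G}
\newcommand{\Hb}{\mathsf H}
\newcommand{\Mb}{\mathsf M}
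\newcommand{\Qb}{\mathsf Q}
\newcommand{\BB}{\mathcal B}
\newcommand{\DD}{\mathcal D}
\newcommand{\EE}{\mathcal E}
\newcommand{\FF}{\mathcal F}
\newcommand{\II}{\mathcal I}
\newcommand{\KK}{\mathcal K}
\newcommand{\LL}{\mathcal L}
\newcommand{\OO}{\mathcal O}
\newcommand{\PP}{\mathcal P}
\newcommand{\QQ}{\mathcal Q}
\newcommand{\TT}{\mathcal T}
\newcommand{\UU}{\mathcal U}
\newcommand{\VV}{\mathcal V}
\newcommand{\WW}{\mathcal W}
\newcommand{\CPP}{\mathcal{CPP}}
\newcommand{\CPI}{\mathcal{CPI}}
\newcommand{\CMP}{\mathcal{CMP}}
\newcommand{\DNN}{\mathcal{DNN}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{asmp}{Assumption}
\newtheorem{exmp}{Example}
\newtheorem{rem}{Remark}

\begin{document}

\title{The Completability Gap of Sparse Copositive Relaxations in Stochastic Optimization: Exponential Bounds and a Sharp Threshold for Exactness}
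\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bomze et al.\ and Gabl studied a relaxation of two-stage stochastic quadratic problems in which the large completely positive constraint of Burer's reformulation is replaced by one small constraint per scenario. In their experiments the loss was hard to tell apart from numerical noise, and Gabl showed that the classical matrix completion theorems cannot account for this. We identify a mechanism that makes the loss, known as the completability gap, positive but exponentially small. For every two-stage standard quadratic problem we bound the gap by an exponentially decreasing function of a stability parameter of the recourse decisions, uniformly in the number and size of the scenarios. Our main result concerns $S$ sampled scenarios whose random costs have amplitude $\eps\to0$. Under regularity conditions there is an explicit constant $\kappa$, determined by the concave kinks of the recourse function, such that the relaxation is exact with high probability up to $S=\exp((\kappa+o(1))/\eps)$, and its gap is $\exp(-(2\kappa+o(1))/\eps)$ beyond that threshold. Linking the scenarios through any fixed number of higher moments improves neither exponent. For a class of problems with concave recourse the same law holds for the tractable doubly nonnegative relaxation.
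\end{abstract}

\section{Introduction}

The scenario problem of two-stage stochastic standard quadratic optimization, introduced in \cite{BGMP}, is
\begin{equation}\label{eq:stqp}\tag{2St3QP}
\min\Big\{\x\T\Ab\x+\sum_{i=1}^S p_i\big(\x\T\Bb_i\y_i+\y_i\T\Cb_i\y_i\big)\colon (\x,\y_i)\in\Delta^{n_1+n_2},\ i\in\irg1S\Big\},
\end{equation}
with scenario probabilities $p_i$ and the standard simplex $\Delta^n\subset\R^n$. Burer's reformulation \cite{Burer} of this problem needs a completely positive matrix whose order grows with $S$. The relaxation proposed in \cite{BGMP} needs only $S$ matrices of fixed order, yet the bounds computed from the two models were almost the same. Gabl \cite{Gabl} asked why this is so. He developed a conic framework for the question and reproduced the phenomenon, but left the question itself open.

We work with the linearly constrained problems of that framework,
\begin{equation}\label{eq:gen}
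v:=\min\Big\{f(\x)+\sum_{i=1}^S p_i\big(\x\T\Bb_i\y_i+\y_i\T\Cb_i\y_i+\cc_i\T\y_i\big)\colon (\x,\y_i)\in\FF_i,\ i\in\irg1S\Big\}.
\end{equation}
Here $f$ is quadratic, and the sets $\FF_i=\{(\x,\y)\in\R^{n_1+n_2}_+\colon \Fb_i\x+\Gb_i\y=\rr_i\}$ are polytopes that all project onto the same polytope $\PP$ of first-stage decisions. The \emph{sparse relaxation} linearizes the objective, the equations and their squares, and imposes
\begin{equation}\label{eq:blocks}
\begin{pmatrix}1&\x\T&\y_i\T\\ \x&\mathsf X&\mathsf Z_i\T\\ \y_i&\mathsf Z_i&\mathsf Y_i\end{pmatrix}\in\CPP(\R^{1+n_1+n_2}_+),\qquad i\in\irg1S,
\end{equation}
where $\CPP(\R^n_+)=\conv\{\z\z\T\colon\z\in\R^n_+\}$. In \cite{Gabl} the cone of such tuples of blocks is called $\CPI$, and the subcone of tuples with a joint completely positive completion is called $\CMP$. Optimizing over $\CMP$ gives $v$. Optimizing over $\CPI$ gives a lower bound $v_{\CPI}$, and $v-v_{\CPI}$ is the \emph{completability gap}. In computations the blocks are only required to be doubly nonnegative, which gives a bound $v_{\DNN}\le v_{\CPI}$.

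Previous work has mostly looked for conditions under which such a gap vanishes. The completion theorem of Drew and Johnson \cite{DJ} needs a block-clique pattern, which \eqref{eq:blocks} does not have \cite{Gabl}. Sufficient conditions for arrowhead patterns of width one were later found in \cite{Gabl25}. Exactness criteria for sparse semidefinite and moment relaxations appear in \cite{KKA,NQTZ}, stability of exactness under small perturbations of a fixed problem in \cite{CAPT}, and exactness for random single-stage standard quadratic problems in \cite{Chen}. A second line of work enriches the link between the scenarios. Classical dual decomposition uses linear multipliers \cite{CS}. Quadratic underestimators of value functions are obtained by copositive methods in \cite{GB}, polynomial approximations converge as their degree grows \cite{KMR,ZCN}, and arbitrary nonlinear multipliers give strong duality \cite{ZJ}. To our knowledge none of these results determines the size of the gap of \eqref{eq:blocks}, or its dependence on $S$.

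\subsubsection*{Contribution}
The sparse relaxation amounts to replacing each recourse function by a quadratic underestimator. If a recourse function has a concave kink at distance $d$ from the optimal first-stage decision, an underestimator that is tight at this decision needs curvature of order $1/d$. The average of $1/d$ over the scenarios diverges, but only logarithmically. The first stage can therefore pay for all kinks except exponentially close ones. This leads to the following results.
\begin{itemize}
\item For every instance of \eqref{eq:stqp}, the gap decreases exponentially in a parameter that measures the stability of the recourse decisions. The bound depends neither on $S$ nor on $n_2$ (Theorem~\ref{thm:all}).
\item For sampled problems with random costs of small amplitude, we find the number of scenarios at which exactness is lost and the size of the gap thereafter, with sharp constants in both exponents. Linking the scenarios through any fixed finite family of smooth functions does not improve these constants (Theorem~\ref{thm:main}, our main result).
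\item At every amplitude, the gap stays bounded away from zero as $S\to\infty$ whenever concave kinks occur with positive density along the optimal face (Theorem~\ref{thm:never}). For such problems no exactness theorem valid for all $S$ can exist.
\end{itemize}

\subsubsection*{Outline}
Section~\ref{sec:det} describes the relaxation in terms of measures and proves the bound for arbitrary instances. Section~\ref{sec:sample} treats sampled problems. Section~\ref{sec:app} verifies its assumptions for the standard models, treats doubly nonnegative blocks, and discusses limitations.

\subsection*{Notation}
We write $\irg lk=\{l,\dots,k\}$, $a_+=\max\{a,0\}$ and $\Mb[\h]=\h\T\Mb\h$. The vectors of ones and of zeros are $\e$ and $\oo$, and $|\cdot|$ is the Euclidean norm. In the context of \eqref{eq:stqp} we put $t=t(\x)=1-\e\T\x$. The space of polynomials in $\x$ of degree at most two is $\QQ$. An event holds \emph{with high probability} (w.h.p.) if its probability tends to one, and $o_P(1)$ tends to zero in probability.

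\section{Quadratic underestimators and a bound for every instance}\label{sec:det}

Let $\varphi_i(\x)$ be the least second-stage cost in scenario $i$ given $\x$, so that $v$ is the minimum of $F:=f+\sum_ip_i\varphi_i$ over $\PP$. We call a linear space $\VV\supseteq\QQ$ \emph{admissible} if it has finite dimension and consists of functions that are $C^2$ near $\PP$. Put
\[
v_\VV:=\inf\Big\{\sum_{i=1}^Sp_i\int(f+\varphi_i)\,d\nu_i\colon \int g\,d\nu_1=\dots=\int g\,d\nu_S\ \text{ for all }g\in\VV\Big\},
\]
where the $\nu_i$ are finitely supported probability measures on $\PP$. Clearly $v_\QQ\le v_\VV\le v$. The next lemma is a restatement of Burer's theorem for our setting.

\begin{lem}\label{lem:mom}
We have $v_{\CPI}=v_\QQ$. If $q_i\in\QQ$ and $q_i\le\varphi_i$ on $\PP$ for all $i$, then $v_{\CPI}\ge\min_\PP\big(f+\sum_ip_iq_i\big)$.
\end{lem}
\begin{proof}
By \cite{Burer}, the $i$-th block satisfies its constraints if and only if it is the moment matrix of a finitely supported probability measure on $\FF_i$. The blocks share $\x$ and $\mathsf X$ exactly when the $\x$-marginals $\nu_i$ agree on $\QQ$. For a given marginal it is best to attach an optimal $\y$ to each atom. This proves the equality. For feasible measures the objective is at least $\sum_ip_i\int(f+q_i)\,d\nu_i=\int(f+\sum_ip_iq_i)\,d\nu_1$.
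\end{proof}

\begin{exmp}\label{ex:toy}
Take $n_1=1$, $n_2=2$, $t=y_1+y_2$ and $s=x-t$. Let the cost of a scenario be
\[
s^2+\eps\big((y_1-y_2)(\xi t+s)+t^2/2\big),\qquad 0<\eps\le2,
\]
with $\xi$ sampled uniformly from $[-1,1]$, and let $S\to\infty$. The recourse function is $\eps\varphi$ with $\varphi=t^2/2-t|\xi t+s|$. We have $\E\varphi\ge-s^2/2$ with equality at $s=0$, so the limiting optimal value is $0$. Using $t|\xi t+s|\le((\xi t+s)^2+a^2t^2)/(2a)$ with $a=\sqrt{\xi^2+\delta^2}$, we obtain quadratic underestimators of $\varphi$ with mean
\[
-\tfrac12s^2\operatorname{arsinh}(1/\delta)-\tfrac12t^2\big(\sqrt{1+\delta^2}-1\big).
\]
The first-stage cost $s^2$ absorbs $\eps$ times the first term if $1/\delta=\sinh(2/\eps)$. By Lemma~\ref{lem:mom} the limiting gap is at most $\eps/(\exp(4/\eps)-1)$. For $\eps=0.2$ this is less than $5\cdot10^{-10}$, although the gap is positive by Theorem~\ref{thm:never} below.

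Suppose instead that the $\nu_i$ only had to share their means, as in classical dual decomposition. Choosing $s=\pm\eps/4$ with equal probabilities if $|\xi|\le\eps/4$, and $s=0$ otherwise, shows a gap of at least $\eps^3(4-\eps)/512$. For $\eps=0.2$ this exceeds $5\cdot10^{-5}$.
\end{exmp}

The quadratic bounds in this example, and the two-point measures used later, are those of Scarf's mean-variance bound \cite{Scarf}. To treat arbitrary instances, including degenerate ones, we need a fact about sublevel sets of possibly indefinite quadratics.

\begin{lem}\label{lem:poly}
Let $q$ be a quadratic polynomial that is nonnegative on a simplex $\DD\subset\R^n$, and let $s>0$. There is a finite set $\WW\subseteq\DD$ whose convex hull contains $\LL:=\{\z\in\DD\colon q(\z)\le s\}$, such that $\sum_{\z\in\WW}q(\z)\le c_ns$ with $c_n:=n^28^{n+2}$.
\end{lem}
\begin{proof}
We first cover the extreme points of $\conv\LL$ by at most $2^{n+2}$ compact convex subsets of $\LL$. Suppose that such a point $\z_0$ lies in the relative interior of a face $\DD'$ of positive dimension, and let $\Mb$ be the quadratic part of $q$. By extremality, $q(\z_0)=s$, and $\Mb$ is positive definite on the directions $\h$ of $\DD'$ with $\nabla q(\z_0)\T\h=0$. If these are all the directions of $\DD'$, then $\LL\cap\DD'$ is convex. Otherwise choose a direction $\uu$ of $\DD'$ that is $\Mb$-orthogonal to them and has $\nabla q(\z_0)\T\uu=1$. With $\alpha=\Mb[\uu]$, the inequality $q(\z_0+\h+\beta\uu)\le s$ becomes
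\[
\sqrt{\Mb[\h]}\le\sqrt{-\beta-\alpha\beta^2}.
\]
The left side is a norm. The right side is concave on each of the at most two intervals where it is defined. Hence $\LL\cap\DD'$ is a union of at most two compact convex sets. There are at most $2^{n+1}$ faces, vertices included, which gives the cover.

Let $\KK$ be a set of the cover. Choose $\z_0,\dots,\z_r\in\KK$, $r=\dim\KK$, spanning a simplex of maximal volume, and let $\lambda_j$ be the barycentric coordinates. By maximality, $\KK$ lies in the polytope $\KK'$ of all points of $\DD\cap\operatorname{aff}\KK$ with $\lambda_0,\dots,\lambda_r\le1$. This polytope is described by at most $2n+2$ inequalities, so it has at most $2^{2n+1}$ vertices. On $\KK'$ we have $\sum_j|\lambda_j|\le2n$ and $q=\sum_{j,l}\lambda_j\lambda_lq_{jl}$, where
\[
q_{jl}=2q\big(\tfrac12(\z_j+\z_l)\big)-\tfrac12\big(q(\z_j)+q(\z_l)\big)\in[-s,2s].
\]
Thus $q\le8n^2s$ on $\KK'$. Let $\WW$ consist of the vertices of all the $\KK'$.
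\end{proof}

In \eqref{eq:stqp}, fix proportions $\uu_i\in\Delta^{n_2}$ and use the recourse $\y_i=t\uu_i$ for every $\x$. The resulting costs are the quadratic functions
\[
U_i(\x):=t\,\x\T\Bb_i\uu_i+t^2\Cb_i[\uu_i]\ge\varphi_i(\x),\qquad U(\x):=\Ab[\x]+\sum_ip_iU_i(\x).
\]
We call the instance \emph{$k$-stable} if for some choice of the $\uu_i$ we have $U-F\le(U-v)/k$ on $\PP$. In words, re-optimizing the recourse recovers at most the fraction $1/k$ of the loss caused by a wrong first-stage decision. Every instance is $1$-stable.

\begin{thm}\label{thm:all}
Consider a $k$-stable instance of \eqref{eq:stqp} in which all entries of $\Ab$, $\frac12\Bb_i$ and $\Cb_i$ lie in an interval of length $R>0$. Then
\[
v-v_{\CPI}\le6R\cdot2^{-k/(6c_{n_1})}.
\]
\end{thm}
\begin{proof}
The total cost in a scenario is a convex combination of these entries. Hence $v-v_{\CPI}\le R$ and $0\le U-v\le R$. Also $0\le U_i-\varphi_i\le2Rt$. We may assume $N:=\lfloor k/(6c_{n_1})\rfloor\ge1$.

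Use the coordinates $\z=\x/t$, in which $1/t=1+\e\T\z$. The region $t\ge2^{-N}$ becomes a simplex $\DD$. On it, $q:=(U-v)/t^2$ is a quadratic polynomial with values in $[0,4^NR]$. The functions $D_i:=(U_i-\varphi_i)/t^2$ are nonnegative maxima of affine functions of $\z$, and $\sum_ip_iD_i\le q/k$. Let $m_i(s)$ be the maximum of $D_i$ on $\{\z\in\DD\colon q\le s\}$, or zero if this set is empty. Convexity and Lemma~\ref{lem:poly} give
\[
\sum_ip_im_i(s)\le\sum_{\z\in\WW}\sum_ip_iD_i(\z)\le c_{n_1}s/k.
\]
Put $s_j=2^jR$, $\alpha_i=m_i(s_{-N})$ and $\gamma_i=\sum_{j=1-N}^{2N}m_i(s_j)/s_{j-1}$. Then $D_i\le\alpha_i+\gamma_iq$ on $\DD$, and
\[
\sum_ip_i\alpha_i\le2^{-N}R,\qquad\sum_ip_i\gamma_i\le6Nc_{n_1}/k\le1.
\]
The quadratics $q_i:=U_i-\gamma_i(U-v)-\alpha_i-2^{1-N}R$ underestimate $\varphi_i$ on all of $\PP$, since the last term covers the region $t<2^{-N}$. They satisfy $\Ab[\x]+\sum_ip_iq_i\ge v-3R\,2^{-N}$, and Lemma~\ref{lem:mom} completes the proof.
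\end{proof}

The constant $c_{n_1}$ is far too large for numerical use. For sampled problems we can identify the true exponent.

\section{The completability gap of sampled problems}\label{sec:sample}

\subsection{The model and the kink matrix $\Hb$}

From now on $v$, $v_{\CPI}$ and $v_\VV$ refer to an instance of \eqref{eq:gen} with
\[
F=f+\frac\eps S\sum_{i=1}^S\varphi_i,
\]
where $\varphi_1,\dots,\varphi_S$ are independent copies of a random recourse function $\varphi$. The function $f$ and the law of $\varphi$ are fixed. Positive constants $c$ and $C$ may depend on them and may change from line to line, but they do not depend on $\eps$ or $S$. Let $\Qb$ be the matrix of the quadratic part of $f$.

\begin{asmp}\label{as:f}
The function $f$ has a unique minimizer $\x^*$ on $\PP$, and strict complementarity holds. That is, with $\ell(\x):=\nabla f(\x^*)\T(\x-\x^*)$, the point $\x^*$ lies in the relative interior of the face $\EE:=\{\x\in\PP\colon\ell(\x)=0\}$.
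\end{asmp}

Let $\TT$ be the linear space parallel to $\EE$. By uniqueness, $\Qb$ is positive definite on $\TT$. Let $\vartheta$ be the supremum of all $\theta\in[0,1]$ for which some linear projection $\Pi$ onto $\TT$ satisfies
\begin{equation}\label{eq:theta}
f(\x)-f(\x^*)\ge\theta\,\Qb[\Pi(\x-\x^*)]\quad\text{on }\PP.
\end{equation}
We will see that $\vartheta>0$ always.

\begin{rem}\label{rem:theta}
We have $\vartheta=1$ if $f(\x)-f(\x^*)\ge\mathsf R[\x-\x^*]$ on $\PP$, with equality on $\EE$, for some positive semidefinite $\mathsf R$. Indeed, one can take the $\mathsf R$-orthogonal projection. This covers every convex $f$. It also covers every $f$ on a simplex $\PP$ whose own doubly nonnegative relaxation is exact, and hence every $f$ in \eqref{eq:stqp} with $n_1\le3$. In that case conic duality writes $f-f(\x^*)$, in barycentric coordinates, as a positive semidefinite form plus a form with nonnegative coefficients. Both vanish at $\x^*$, so the second vanishes on $\EE$.
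\end{rem}

The next assumption says that the recourse function is piecewise quadratic in a parameter that has a density. We verify it for the standard models in Section~\ref{sec:app}. All objects are taken to be jointly measurable.

\begin{asmp}\label{as:phi}
A scenario is a pair $(\omega,\bxi)$ with law $\rho(\omega,\bxi)\,d\bxi\,\mu(d\omega)$, where $\mu$ is finite, $\rho$ is bounded, and $\bxi$ ranges over a bounded subset of $\R^m$. There are a constant $L\ge1$ and a closed ball $\UU\subseteq\EE$ of $\operatorname{aff}\EE$ around $\x^*$ such that:
\begin{enumerate}
\item[(i)] $\varphi$ is $L$-Lipschitz on $\PP$, and $\varphi(\x)=w(\x)\,\psi_\omega(\bxi+\tau_\omega(\x))$ on $\UU$. The maps $w\ge0$ and $\tau_\omega$ are $C^2$, and they and their first two derivatives are bounded by $L$.
\item[(ii)] $\psi_\omega$ is bounded by $L$ and $L$-Lipschitz on an open set $\OO_\omega$ that contains the ball of radius $2$ around every possible point $\bxi+\tau_\omega(\x)$. At each point it agrees with one of at most $L$ distinct quadratic polynomials. Let $\Sigma_\omega\subset\R^m$ be the set where two of these polynomials coincide.
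\item[(iii)] $\rho(\omega,\cdot)$ is continuous at $\z-\tau_\omega(\x^*)$ for almost every $\z\in\Sigma_\omega$ with respect to $(m-1)$-dimensional Hausdorff measure $\mathcal H^{m-1}$.
\end{enumerate}
\end{asmp}

Outside an algebraic subset $\Sigma'_\omega$ of dimension at most $m-2$, the set $\Sigma_\omega$ is a smooth hypersurface. Near a point $\z\in\OO_\omega$ of this hypersurface, $\psi_\omega$ is a single polynomial on either side. Let $\n$ be a unit normal at $\z$, and let $J(\z)$ be the amount by which the derivative of $\psi_\omega$ in direction $\n$ drops when $\z$ is crossed in that direction. This number does not depend on the sign of $\n$, and it is positive at concave kinks. Put $J=0$ elsewhere. With derivatives in $\x$ taken along $\TT$, we define the \emph{kink matrix}
\[
\Hb:=\frac{w(\x^*)}2\int\!\!\int_{\Sigma_\omega}J(\z)_+\;D\tau_\omega(\x^*)\T\n\n\T D\tau_\omega(\x^*)\;\rho\big(\omega,\z-\tau_\omega(\x^*)\big)\,\mathcal H^{m-1}(d\z)\,\mu(d\omega)
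\]
and the constant
\[
\kappa:=\sup\{k\ge0\colon\Qb-k\Hb\text{ is positive semidefinite on }\TT\}\in(0,\infty].
\]
Thus $\kappa/\eps$ compares the curvature of the first stage with the negative curvature that concave kinks contribute to the expected recourse cost. In Example~\ref{ex:toy} we have $w=t^2$, $\psi(z)=\frac12-|z|$ and $\tau=s/t$, which gives $\Qb=4$, $\Hb=2$ and $\kappa=2$.

\subsection{The curvature that is available and the curvature that is needed}

\begin{lem}\label{lem:first}
Under Assumption~\ref{as:f} we have $\vartheta>0$. For small $\eps$, every minimizer over $\PP$ of $f$ plus an $\eps L$-Lipschitz function lies in $\BB_\eps:=\{\x\in\EE\colon|\x-\x^*|\le C\eps\}$. For each $\theta\in[0,\vartheta)$ there are a projection $\Pi$ onto $\TT$ and $c>0$ such that, for small $\eps$, all $\hx\in\BB_\eps$ and all $\x\in\PP$,
\begin{equation}\label{eq:growth}
f(\x)-f(\hx)-\nabla f(\hx)\T\h-\theta\,\Qb[\h]\ge c\big(\ell(\x)+|\x-\hx|^2\big),\qquad\h:=\Pi(\x-\hx).
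\end{equation}
\end{lem}
\begin{proof}
For any projection $\Pi$ onto $\TT$ and any $\hx\in\EE$ we have
\begin{equation}\label{eq:normal}
|\x-\hx-\h|\le C\ell(\x)\quad\text{on }\PP,
\end{equation}
as one checks at the vertices. Therefore the left side of \eqref{eq:growth} equals
\begin{equation}\label{eq:exp}
\ell(\x)+(1-\theta)\Qb[\h]+O\big((|\hx-\x^*|+|\x-\hx|)\,\ell(\x)\big).
\end{equation}
This proves \eqref{eq:growth} for any $\theta<1$ when $\x$ and $\hx$ lie in a small fixed neighborhood of $\x^*$. Taking $\theta=0$ and $\hx=\x^*$ and using compactness, we get $f(\x)-f(\x^*)\ge c|\x-\x^*|^2$ on $\PP$. Hence $\vartheta>0$, and a perturbed minimizer $\x$ is within $C\eps$ of $\x^*$. Moving it to $\x^*+\Pi(\x-\x^*)\in\EE$ lowers $f$ by at least $(1-C\eps)\ell(\x)$, by \eqref{eq:exp}, and changes the perturbation by at most $C\eps\ell(\x)$. So $\ell(\x)=0$.

Finally, choose $\Pi$ satisfying \eqref{eq:theta} for some $\theta'>\theta$. As $\hx\to\x^*$, the left side of \eqref{eq:growth} converges uniformly to a function that is at least $(1-\theta/\theta')(f-f(\x^*))$. This gives \eqref{eq:growth} outside the neighborhood.
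\end{proof}

We turn to a single scenario and drop the index $\omega$. We use Wongkew's estimate \cite{Wongkew}: inside a ball of radius $R$ in $\R^m$, the points within distance $r\le R$ of a real algebraic set of codimension at least $j$ have volume at most $Cr^jR^{m-j}$, where $C$ depends only on $m$ and the degrees of the defining polynomials.

For $\x\in\UU$ put $\z=\bxi+\tau(\x)$ and $d=d(\x):=\min\{1,\dist(\z,\Sigma)\}$. The function $d$ is $L$-Lipschitz. Wongkew's estimate and a dyadic decomposition give, for $0<r\le r'$,
\begin{equation}\label{eq:tube}
\Prob(d(\x)\le r)\le Cr,\qquad\E\big[1/d(\x);\ r\le d(\x)\le r'\big]\le C\big(1+\log(r'/r)\big).
\end{equation}
If $0<d<1$ and $\z$ has a unique nearest point $\bar\z$ in $\Sigma$, put $\n=(\bar\z-\z)/d$, $\bb=D\tau(\x)\T\n$ and $a=w(\x)J(\bar\z)$. Otherwise put $\bb=\oo$ and $a=0$. For $d>0$ let
\[
\Mb(\x):=\frac{a_+}{4d}\,\bb\bb\T,\qquad c_0:=\frac1{4L},
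\]
and let $\chi(\x)\ge0$ be the least number such that
\begin{equation}\label{eq:hinge}
\big|\varphi(\x'+\h)-\varphi(\x')-\nabla\varphi(\x')\T\h+a\,(\bb\T\h-d)_+\big|\le\chi(\x)\,|\h|^2
\end{equation}
whenever $\x',\x'+\h\in\UU$ and $|\x'-\x|\le c_0d^2$. So $\chi$ is the error made by accounting for the nearest kink only.

\begin{lem}\label{lem:kink}
Under Assumption~\ref{as:phi} we have $\|\Mb(\x)\|+\chi(\x)\le C/d(\x)$ whenever $d(\x)>0$. The matrix $\Hb$ is finite, and as $(\x,\delta)\to(\x^*,0)$,
\[
\frac{\E[\Mb(\x);\ d(\x)\ge\delta]}{\log(1/\delta)}\to\Hb,\qquad\frac{\E[\chi(\x);\ d(\x)\ge\delta]}{\log(1/\delta)}\to0.
\]
\end{lem}
\begin{proof}
On the open ball of radius $d$ around $\z$, the function $\psi$ is a single polynomial $q$. The Lipschitz bound gives $\|\nabla^2q\|\le C/d$ and $|J|\le2L$. If $|\h|\le c_0d$, then the segment from $\x'$ to $\x'+\h$ is mapped into this ball and $(\bb\T\h-d)_+=0$. The left side of \eqref{eq:hinge} is then at most $C(1+\|\nabla^2q\|)|\h|^2$. If $|\h|>c_0d$, it is at most $C|\h|\le C|\h|^2/d$. This proves the first claim.

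The bounds \eqref{eq:tube} hold for the integral over $\bxi$ uniformly in $\omega$. By dominated convergence it is therefore enough to prove the limits for fixed $\omega$, and finiteness of $\Hb$ follows as well. All relevant points $\bar\z$ lie in a compact subset of $\OO_\omega$. For $\eta\in(0,1)$ let $\KK_\eta$ consist of the points of $\Sigma$ in this subset at distance at least $\eta$ from $\Sigma'$.

We claim that
\begin{equation}\label{eq:regular}
\chi(\x)\le C_{\omega,\eta}\quad\text{if }\bar\z\in\KK_\eta.
\end{equation}
For $|\h|\le c_0d$ the required bound follows from $\|\nabla^2q\|\le C_\omega$. For larger $\h$ we use the expansion
\[
\psi(\bar\z+\y)=\psi(\bar\z)+\nabla q(\bar\z)\T\y-J(\bar\z)(\n\T\y)_++O(|\y|^2).
\]
It holds uniformly on $\KK_\eta$. For small $\y$ this is because the hypersurface is within $O(|\y|^2)$ of its tangent plane, and for the other $\y$ it follows from the Lipschitz bound. Since $d=O(|\h|)$ and $|\x'-\x|=O(|\h|^2)$, the points $\x'+\h$ and $\x'$ correspond to
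\[
\y=-d\n+D\tau(\x)\h+O(|\h|^2)\qquad\text{and}\qquad\y=-d\n+O(|\h|^2).
\]
The gradient of $\psi(\bxi+\tau(\cdot))$ at $\x'$ is $D\tau(\x)\T\nabla q(\bar\z)+O(d)$. Subtracting the two expansions and including the smooth factor $w$ proves \eqref{eq:regular}.

Next consider the $\z$ that have $d\le r\le\eta$ and a nearest point within $\eta$ of $\Sigma'$. By Wongkew's estimate for $\Sigma'$ and a packing argument, they are covered by $C_\omega\eta^{2-m}$ balls of radius $3\eta$. By the same estimate for $\Sigma$, they have volume at most $Cr\eta^{m-1}$ in each ball, hence at most $C_\omega\eta r$ in total. Thus the points with $\bar\z\notin\KK_\eta$ contribute at most $C_\omega\eta\log(1/\delta)+C_{\omega,\eta}$ to either expectation. Points with $d=1$ contribute $O(1)$, and points with several nearest points form a null set. Together with \eqref{eq:regular}, letting $\eta\to0$ proves the second limit.

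For the first limit use the normal coordinates $\z=\bar\z\pm s\n$ over $\KK_\eta$. They are valid for $s$ below some $r_\eta>0$ and have Jacobian $1+O(s)$. Up to a bounded term, the points with $\bar\z\in\KK_\eta$ contribute
\[
\int_\delta^{r_\eta}\frac{1+O(s)}{4s}\sum_\pm\int_{\KK_\eta}w(\x)J(\bar\z)_+\,\bb\bb\T\rho\big(\omega,\bar\z\pm s\n-\tau(\x)\big)\,\mathcal H^{m-1}(d\bar\z)\,ds.
\]
After division by $\log(1/\delta)$, the measure $ds/s$ has mass tending to one and concentrates at $s=0$. By Assumption~\ref{as:phi}(iii) and bounded convergence, the quotient tends to the contribution of $\omega$ and $\KK_\eta$ to $\Hb$. Now let $\eta\to0$.
\end{proof}

We apply this at a measurably chosen minimizer $\hx$ of $F$. Since $\hx$ depends on the sample, we pass to a net. Let $\eps\to0$, and let $S=S(\eps)$ and $\delta=\delta(\eps)>0$ satisfy
\begin{equation}\label{eq:scale}
S\delta\ge1/\eps,\qquad k_\eps:=\eps\,(\log(1/\delta))_+=O(1).
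\end{equation}
Fix a net in $\BB_\eps$ of mesh $c_0\min\{\delta,1\}^2$ with $\exp(O(1/\eps))$ points, and let $\x_0$ be a net point nearest to $\hx$. Write $d_i,a_i,\bb_i,\Mb_i,\chi_i$ for the quantities of scenario $i$ at $\x_0$. We call scenario $i$ \emph{far} if $d_i\ge\delta$, and \emph{near} otherwise. For far scenarios \eqref{eq:hinge} applies with $\x'=\hx$.

\begin{lem}\label{lem:lln}
Under Assumptions~\ref{as:f} and~\ref{as:phi} and \eqref{eq:scale},
\[
\frac\eps S\sum_{i\ \mathrm{far}}\Mb_i=k_\eps\Hb+o_P(1),\qquad\frac\eps S\sum_{i\ \mathrm{far}}\chi_i=o_P(1),\qquad\frac{\eps}{S\delta}\,\#\{i\ \mathrm{near}\}=o_P(1).
\]
\end{lem}
\begin{proof}
First replace $\x_0$ by a fixed net point. By Lemma~\ref{lem:kink} and \eqref{eq:tube}, the three means are $k_\eps\Hb+o(1)$, $o(1)$ and $O(\eps)$, uniformly over the net. (Along a subsequence on which $\delta$ stays away from zero, $k_\eps$ and all three means are $O(\eps)$.) Each entry is a sum of independent terms bounded by $C\eps/(S\delta)\le C\eps^2$, whose absolute values have total mean $O(1)$. Its variance is therefore $O(\eps^2)$. By Bernstein's inequality, a deviation by a fixed $\eta>0$ has probability at most $2\exp(-c_\eta/\eps^2)$. A union bound over the net finishes the proof.
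\end{proof}

\subsection{Main result: the threshold for exactness and the size of the gap}

\begin{thm}\label{thm:main}
Let Assumptions~\ref{as:f} and~\ref{as:phi} hold, let $\eps\to0$, and let $S=S(\eps)$ be arbitrary.
\begin{enumerate}
\item[(a)] If $\limsup\eps\log S<\vartheta\kappa$, then $v_{\CPI}=v$ w.h.p.
\item[(b)] For every $k\in(0,\vartheta\kappa)$ we have $v-v_{\CPI}\le\exp(-2k/\eps)$ w.h.p.
\item[(c)] If $\liminf\eps\log S>\kappa$, then for every $k>\kappa$ and every fixed admissible $\VV$ we have $v-v_\VV\ge\exp(-2k/\eps)$ w.h.p.
\end{enumerate}
In particular, if $\vartheta=1$ and $\kappa<\infty$, then exactness has the sharp threshold $\eps\log S=\kappa$. Above it,
\[
\eps\log(v-v_{\CPI})\to-2\kappa\quad\text{in probability}.
\]
The same threshold and the same limit then hold for every admissible $\VV$.
\end{thm}

\begin{proof}
\emph{Step 1: underestimators.} Suppose that \eqref{eq:scale} holds with $\limsup k_\eps<\vartheta\kappa$. Choose $\theta<\vartheta$ such that $\theta\Qb-k_\eps\Hb$ is positive semidefinite on $\TT$ for small $\eps$, and take $\Pi$ from Lemma~\ref{lem:first}. The point $\hx$ lies in the relative interior of $\EE$. By the sum rule for generalized gradients \cite{Clarke}, there are $\g_i\in\TT$ with $|\g_i|\le L$ such that
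\begin{equation}\label{eq:stat}
\nabla f(\hx)+\frac\eps S\sum_i\g_i\perp\TT,
\end{equation}
and $\g_i=\nabla\varphi_i(\hx)$ whenever $\hat d_i:=d_i(\hx)>0$. For $\x\in\PP$ put $\h=\Pi(\x-\hx)$ and
\[
q_i^0(\x):=\varphi_i(\hx)+\g_i\T\h-C\big(\ell(\x)+|\x-\hx|^2\big).
\]
For large $C$ the following inequalities hold on $\PP$:
\begin{align}
\varphi_i&\ge q_i^0-\Mb_i[\h]-\chi_i|\h|^2&&\text{if $i$ is far},\label{eq:u1}\\
\varphi_i&\ge q_i^0-C|\h|^2/\hat d_i&&\text{if }\hat d_i>0,\label{eq:u2}\\
\varphi_i&\ge q_i^0-2L|\h|&&\text{for all }i.\label{eq:u3}
\end{align}
Indeed, if $\hx+\h\in\UU$, then $\varphi_i(\x)\ge\varphi_i(\hx+\h)-C\ell(\x)$ by \eqref{eq:normal}. The first two bounds follow from \eqref{eq:hinge}, at $\x_0$ and at $\hx$ respectively, and from $(s-d)_+\le s^2/(4d)$. The third is the Lipschitz bound. If $\hx+\h\notin\UU$, then $|\x-\hx|\ge c$, and the Lipschitz bound already gives $\varphi_i\ge q_i^0$.

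For far $i$ let $q_i$ be the right side of \eqref{eq:u1}. For near $i$ let $q_i=q_i^0-\gamma_i|\h|^2$, where the random numbers $\gamma_i\ge0$ are still to be chosen. Combining \eqref{eq:growth}, \eqref{eq:stat} and Lemma~\ref{lem:lln}, we obtain
\begin{equation}\label{eq:master}
\frac\eps S\sum_{i\ \mathrm{near}}\gamma_i=o_P(1)\quad\Longrightarrow\quad f+\frac\eps S\sum_iq_i\ge v+c|\x-\hx|^2\ \text{ on }\PP\text{ w.h.p.}
\end{equation}

\emph{Step 2: proof of (a).} Take $\delta=1/(\eps S)$, so that Step~1 applies. We want to use $\gamma_i=C/\hat d_i$ for all near $i$, and must show that $\hx$ is not too close to a kink. We do so by a leave-one-out argument.

Let $\x^{(i)}\in\BB_\eps$ minimize $F-(\eps/S)\varphi_i$, chosen as a measurable function of the other scenarios. By independence, $d_i':=d_i(\x^{(i)})$ satisfies \eqref{eq:tube}. Put $D:=\max_i|\x^{(i)}-\hx|$, and note that
\[
F(\x^{(i)})-v\le(\eps L/S)\,|\x^{(i)}-\hx|.
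\]
Given a set $\II$ of near scenarios, put $\gamma_i=0$ on $\II$ and $\gamma_i=C/\hat d_i$ for the other near scenarios. If the premise of \eqref{eq:master} holds, then \eqref{eq:u1}--\eqref{eq:u3} give $F(\x)\ge v+c|\x-\hx|^2-C(\eps/S)\,\#\II\,|\x-\hx|$ w.h.p. Hence
\begin{equation}\label{eq:stab}
D\le C\eps(1+\#\II)/S\quad\text{w.h.p.}
\end{equation}
First let $\II$ contain all near scenarios. Then $\eps^2\#\II=o_P(1)$ by Lemma~\ref{lem:lln}, so $D\le\eps^{-1}/S$ w.h.p.

Now suppose that $D\le r:=\eps^{j/2}/S$ w.h.p.\ for some $j\in\{-2,-1,0,1\}$. Let $\II$ consist of the near scenarios with $d_i'\le2Lr$. Then $\E\,\#\II\le C\eps^{j/2}$. On the event $D\le r$, every other near scenario has $\hat d_i\ge d_i'/2$ and $d_i'\le2\delta+Lr\le C\delta$. On this event, therefore,
\[
\frac\eps S\sum_{i\ \mathrm{near}}\gamma_i\le\frac{C\eps}S\sum_{i\colon 2Lr<d_i'\le C\delta}\frac1{d_i'}.
\]
By \eqref{eq:tube} the right side has mean $O(\eps\log(1/\eps))$, so the premise of \eqref{eq:master} holds. If $j\le0$, then \eqref{eq:stab} and Markov's inequality give $D\le\eps^{(j+1)/2}/S$ w.h.p. Starting from $j=-2$ we thus reach $j=1$. At that stage $\II$ is empty w.h.p., so every $q_i$ underestimates $\varphi_i$. Lemma~\ref{lem:mom} and \eqref{eq:master} give $v_{\CPI}=v$.

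\emph{Step 3: proof of (b).} Put $\delta=\exp(-k/\eps)$. Along those $\eps$ with $S\delta<1/\eps$, part (a) applies. Along the others use Step~1 with $\gamma_i=L/\delta$. The premise of \eqref{eq:master} holds by Lemma~\ref{lem:lln}. Since $2|\h|\le\delta+|\h|^2/\delta$, inequality \eqref{eq:u3} gives $q_i-L\delta\le\varphi_i$ for near $i$. By Lemmas~\ref{lem:mom} and~\ref{lem:lln}, w.h.p.
\[
v-v_{\CPI}\le\frac{\eps L\delta}S\,\#\{i\ \mathrm{near}\}\le\delta^2.
\]

\emph{Step 4: proof of (c).} Choose $k'$ with $\kappa<k'<\min\{k,\liminf\eps\log S\}$, and put $\delta=\exp(-k'/\eps)$. Then \eqref{eq:scale} holds for small $\eps$. Let $\uu\in\TT$ be a unit vector with $\Qb[\uu]=\kappa\Hb[\uu]$. Fix $\eta\in(0,1/L]$ with $k'/(1+L^2\eta^2)>\kappa$, fix a small $r>0$, and put $\sigma=\eta\delta$.

Call a far scenario \emph{active} if $a_i>0$ and $2d_i\le r|\bb_i\T\uu|$. Put $s_i=2d_i/(\bb_i\T\uu)$ for active scenarios and $s_i=\sigma$ for all others. For small $\eps$ we have $\sigma\le|s_i|\le r$. Let $\nu_i$ have mass $\sigma^2/(s_i^2+\sigma^2)$ at $\hx+s_i\uu$ and the remaining mass at $\hx-(\sigma^2/s_i)\uu$. These measures are supported in $\UU$. All of them have mean $\hx$ and covariance $\sigma^2\uu\uu\T$.

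For far $i$, the term $(\bb_i\T\h-d_i)_+$ in \eqref{eq:hinge} vanishes when $|\h|\le\sigma$. For active $i$ it equals $d_i$ at $\h=s_i\uu$, and so lowers $\int\varphi_i\,d\nu_i$ by
\[
\frac{a_id_i\sigma^2}{s_i^2+\sigma^2}=\frac{\sigma^2\,\Mb_i[\uu]}{1+\sigma^2/s_i^2}\ge\frac{\sigma^2\,\Mb_i[\uu]}{1+L^2\eta^2}.
\]
A far scenario that is not active has $\Mb_i[\uu]\le C/r^2$. Hence every far scenario satisfies
\begin{equation}\label{eq:gain}
\int\varphi_i\,d\nu_i-\varphi_i(\hx)\le\sigma^2\Big(\chi_i+\frac C{r^2}-\frac{\Mb_i[\uu]}{1+L^2\eta^2}\Big).
\end{equation}
For near scenarios the left side is at most $L\sigma=\sigma^2L/(\eta\delta)$. By Lemma~\ref{lem:lln},
\begin{equation}\label{eq:low}
\frac1S\sum_i\int(f+\eps\varphi_i)\,d\nu_i\le v+\sigma^2\Big(\Qb[\uu]-\frac{k'\,\Hb[\uu]}{1+L^2\eta^2}+o_P(1)\Big)\le v-c\sigma^2
\end{equation}
w.h.p., where $c>0$ does not depend on $r$.

It remains to make the measures agree on $\VV$. Let $\m$ be the vector-valued map formed by a basis of $\VV$, and put $\m_i=\int\m\,d\nu_i$. The $\nu_i$ have equal means and covariances. Taylor's theorem therefore gives $|\m_i-\m_1|\le\alpha(r)\sigma^2$, where $\alpha(r)>0$ tends to zero as $r\to0$. The set $\conv\m(\PP)$ contains a ball of its affine hull, with center $\m_0$ and radius $\varrho>0$, say. Put $\lambda=\alpha(r)\sigma^2/\varrho$, which is less than one for small $\eps$. There are finitely supported probability measures $\pi_i$ on $\PP$ with
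\[
\int\m\,d\pi_i=\m_0-\frac{1-\lambda}\lambda(\m_i-\m_1).
\]
The measures $(1-\lambda)\nu_i+\lambda\pi_i$ agree on $\VV$. Their objective value differs from that in \eqref{eq:low} by at most $C\lambda$. If $r$ was chosen small enough, this is at most $c\sigma^2/2$. Hence $v-v_\VV\ge c\eta^2\delta^2/2\ge\exp(-2k/\eps)$ w.h.p.

The final assertions follow from $v_{\CPI}=v_\QQ\le v_\VV\le v$.
\end{proof}

\begin{rem}
If $\vartheta=1$, part (a) says that the relaxation with $S$ scenarios tolerates amplitudes up to about $\kappa/\log S$. Part (c) shows that the second moments already used in \eqref{eq:blocks} are the decisive ones. Adding them to the first moments turns a polynomial gap into an exponential one (Example~\ref{ex:toy}), whereas moments of any fixed higher degree leave the exponent unchanged.
\end{rem}

The construction in Step~4 also works without a small parameter and without Assumption~\ref{as:f}.

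\begin{thm}\label{thm:never}
Fix any $\eps>0$. Let $\x^*$ now be a minimizer of $f+\eps\,\E\varphi$ over $\PP$, and let $\EE$ be the face containing it in its relative interior. If Assumption~\ref{as:phi} holds at this point and $\Hb$ is nonzero, then $\liminf_{S\to\infty}(v-v_\VV)>0$ almost surely for every admissible $\VV$.
\end{thm}
\begin{proof}
Let $v^*$ be the minimum of $f+\eps\,\E\varphi$. The strong law of large numbers and the common Lipschitz bound give $v\to v^*$. Carry out Step~4 with $\hx=\x_0=\x^*$, $\eta=1/L$, a unit vector $\uu$ with $\Hb[\uu]>0$, and small $r$ and $\delta$ that do not depend on $S$. The first stage, the near scenarios and the measures $\pi_i$ cost $O(\sigma^2)$ in the limit. By \eqref{eq:gain}, the strong law and Lemma~\ref{lem:kink}, almost surely
\[
\limsup_{S\to\infty}v_\VV\le v^*+\sigma^2\Big(O(1)-\eps\big(\tfrac12\Hb[\uu]-o(1)\big)\log(1/\delta)\Big).
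\]
Here the order symbols refer to $\delta\to0$ with $r$ fixed. For small $\delta$ the right side is less than $v^*$.
\end{proof}

\section{Applications to two-stage stochastic quadratic problems}\label{sec:app}

\subsection{Two models that satisfy the assumptions}

\emph{The standard quadratic model} is \eqref{eq:stqp} with $p_i=1/S$ and
\[
\Bb_i=\bb_0\e\T+\eps\tilde\Bb_i,\qquad\Cb_i=\gamma_0\,\e\e\T+\eps\tilde\Cb_i.
\]
The pairs $(\tilde\Bb_i,\tilde\Cb_i)$ are independent copies of a bounded pair $(\tilde\Bb,\tilde\Cb)$ with independent components. The law of $\tilde\Bb$ is arbitrary. The symmetric matrix $\tilde\Cb$ has either a continuous density or independent uniform entries on and above the diagonal. This includes independent uniform data with constant means and spread $\eps$. Here $f(\x)=\Ab[\x]+t\,\bb_0\T\x+\gamma_0t^2$.

\emph{The fixed recourse model} has $\PP=\{\x\ge\oo\colon\Fb_0\x=\rr_0\}$ and
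\[
\varphi(\x)=\min\{\x\T\Bb\y+\Cb[\y]+\cc\T\y\colon\Gb\y=\rr-\Fb\x,\ \y\ge\oo\}.
\]
The matrix $\Gb$ is fixed and has no nonzero nonnegative vector in its kernel. For $\x\in\PP$, the vector $\rr-\Fb\x$ stays in a fixed compact subset of the interior of $\Gb\R^{n_2}_+$. The other data are random and bounded. Given $(\Bb,\Cb,\Fb)$, the pair $(\cc,\rr)$ has a continuous, uniformly bounded density. No convexity is assumed.

\begin{lem}\label{lem:models}
Both models satisfy Assumption~\ref{as:phi} at every point $\x^*\in\PP$.
\end{lem}
\begin{proof}
In the fixed recourse model take $\omega=(\Bb,\Cb,\Fb)$, $\bxi=(\cc,\rr)$, $w=1$, $\tau(\x)=(\Bb\T\x,-\Fb\x)$ and
\[
\psi(\cc,\rr)=\min\{\Cb[\y]+\cc\T\y\colon\Gb\y=\rr,\ \y\ge\oo\}.
\]
The Lipschitz bounds follow from Hoffman's error bound \cite{Hoffman}, and the radius $2$ is obtained by rescaling $\bxi$ and $\tau$. Take an optimal $\y$ with minimal support. Then $\Cb$ is positive definite on the vectors of $\ker\Gb$ supported there, since otherwise we could move to an optimal solution with smaller support. So $\y$ is the unique solution of the equality constrained problem on that support, and this solution is linear in $(\cc,\rr)$. Hence $\psi$ selects among at most $2^{n_2}$ quadratic polynomials. Condition (iii) is immediate.

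In the standard quadratic model put $\bxi=\diag\tilde\Cb$, $\Cb^0=\tilde\Cb-\frac12(\bxi\e\T+\e\bxi\T)$ and $\omega=(\tilde\Bb,\Cb^0)$. Let $\mu$ be the product of the law of $\tilde\Bb$ and Lebesgue measure on a bounded set of matrices $\Cb^0$. The function $\varphi$ is a minimum of uniformly Lipschitz quadratics, and for $t>0$
\[
\varphi(\x)=t^2\,\psi\big(\bxi+\tilde\Bb\T\x/t\big),\qquad\psi(\z)=\min\{\Cb^0[\uu]+\z\T\uu\colon\uu\in\Delta^{n_2}\}.
\]
If $t(\x^*)>0$, this gives (i), and (ii) follows as before. If $t(\x^*)=0$, then $\varphi$ vanishes on $\EE$ and we take $w=0$ and $\tau=\oo$. Condition (iii) needs checking only for uniform entries. In that case the discontinuities of $\rho(\omega,\cdot)$ lie in finitely many hyperplanes $\xi_k+\xi_l=\mathrm{const}$. Every piece of $\psi$ satisfies $q(\z+s\e)=q(\z)+s$, so $\Sigma_\omega$ is invariant under translation along $\e$. It therefore meets each translate of such a hyperplane in dimension at most $m-2$.
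\end{proof}

\begin{rem}
Let $\tilde\Bb$ and $\tilde\Cb$ have independent entries uniform on $[0,1]$, and let $n_2\ge2$ and $t(\x^*)>0$. Then $\Hb$ is positive definite on $\TT$. To see this, consider $\tilde\Bb$ near zero and the off-diagonal entries of $\Cb^0$ near $1/4$. There $\psi(\z)=\min_kz_k$, and the density is positive at the ties $z_1=z_2$ near $\frac12\e$. The derivative of $\tau_1-\tau_2$ in a given nonzero direction is almost surely nonzero. So $\kappa$ is finite unless $\x^*$ is a vertex.
\end{rem}

\subsection{Doubly nonnegative blocks}

For $n_1+n_2\le4$ we have $v_{\DNN}=v_{\CPI}$ in \eqref{eq:stqp}. Indeed, the simplex constraint determines the first row of each block from the others, and doubly nonnegative matrices of order at most four are completely positive. The next theorem holds in all dimensions. Its condition on $\tilde\Cb$ is satisfied whenever the second-stage cost is concave on the simplex.

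\begin{thm}\label{thm:dnn}
In the standard quadratic model let Assumption~\ref{as:f} hold with $f$ strictly convex and $t(\x^*)>0$. Suppose that $2\tilde C_{kl}\ge\tilde C_{kk}+\tilde C_{ll}$ for all $k,l$ almost surely. Then $\vartheta=1$, and the conclusions of Theorem~\ref{thm:main} about $v_{\CPI}$ also hold for $v_{\DNN}$.
\end{thm}
\begin{proof}
We have $\vartheta=1$ by Remark~\ref{rem:theta}, and (c) carries over since $v_{\DNN}\le v_{\CPI}$. Call a quadratic function on $\Delta^{n_1+n_2}$ \emph{certified} if it is a sum of squares of affine functions and of products of two nonnegative affine functions. Its linearization is then nonnegative on every feasible doubly nonnegative block. We show that the underestimators used for (a) and (b) can be chosen so that the second-stage cost minus the underestimator is certified.

The matrix $\Cb^0$ is entrywise nonnegative, so $\psi(\z)=\min_kz_k$ and $\Sigma$ consists of the hyperplanes $z_k=z_l$. The second-stage cost is $\Cb^0[\y]+\sum_ky_k\lambda_k(\x)$, where $\lambda_k(\x)=(\tilde\Bb\T\x)_k+\xi_kt$. Let $l$ be an index minimizing $\lambda_l(\hx)$. Replacing each $\varphi_i$ by its majorant $t\lambda_l$ keeps $\hx$ optimal. In \eqref{eq:stat} we may therefore take for $\g_i$ the gradient of this majorant along $\TT$. Write $\lambda_k-\lambda_l=\beta_kt-\m_k\T(\x-\hx)$, where $\beta_k\ge\sqrt2\,d(\hx)$ and $|\m_k|\le C$. For $\beta>0$,
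\[
y_k\big(\beta t-\m_k\T\h\big)+\frac{(\m_k\T\h)^2}{4\beta}=\beta\,y_k(t-y_k)+\beta\Big(y_k-\frac{\m_k\T\h}{2\beta}\Big)^2
\]
is certified. By \eqref{eq:normal}, so are $C\ell-y_k\m_k\T(\x-\hx-\h)$ and $t\lambda_l-q^0$ for large constants. After enlarging the constant in $q^0$, we conclude that if $d(\hx)>0$, then
\[
q^0-\Mb'[\h],\qquad\Mb':=\sum_{k\ne l}\frac{\m_k\m_k\T}{4\beta_k},
\]
is an underestimator with a certified difference. This certifies \eqref{eq:u2}. Using $\beta_k+\delta$ in place of $\beta_k$ certifies the underestimator $q^0-C|\h|^2/\delta-\delta$ in every case, which suffices in Step~3.

For \eqref{eq:u1}, compare $\Mb(\x)$ with the restriction to $\TT$ of $\Mb'$ formed at a point $\x'$ with $|\x'-\x|\le c_0d(\x)^2$. Their difference is always $O(1/d)$. If $\bar\z\in\KK_\eta$, it is bounded by a constant depending on $\eta$. Indeed, if the nearest hyperplane is $z_k=z_l$, then $J=\sqrt2$, $\beta_k=\sqrt2\,d+O(d^2)$ and $\m_k=\sqrt2\,t\,\bb+O(d^2)$ on $\TT$, so this summand is $\Mb(\x)+O(1)$. If the nearest hyperplane does not involve $l$, then $\Mb(\x)$ vanishes. In both cases the remaining $\beta_k$ are at least $c\eta$. These are the only two bounds on $\chi$ used to obtain its limit in Lemma~\ref{lem:kink}. We may thus add $\sup_{\x'}\|\Mb'-\Mb(\x)\|$ to $\chi(\x)$, after which \eqref{eq:u1} is certified.

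Finally take $\Pi$ to be the $\Qb$-orthogonal projection. The quadratic part of $f+(\eps/S)\sum_iq_i$ in \eqref{eq:master} is then at least $(1-\theta)\Qb-o_P(1)$, so this function is convex w.h.p. On a positive semidefinite block its linearization is at least its value at the block's first moment $\x\in\PP$. This replaces Lemma~\ref{lem:mom} in Steps~2 and~3.
\end{proof}

The value of the full doubly nonnegative relaxation lies between $v_{\DNN}$ and $v$. For this class, the difference between the full and the sparse model, which is the quantity measured in \cite{BGMP,Gabl}, is therefore w.h.p.\ zero below the threshold and exponentially small above it.

\subsection{Limitations}

Theorem~\ref{thm:main} is asymptotic in $\eps$ with $n_1$ and $n_2$ fixed. It does not predict individual entries in the tables of \cite{BGMP,Gabl}. Its exponents match when $\vartheta=1$, and otherwise differ by the factor $\vartheta$. Outside the cases of the previous subsection, our upper bounds concern only the completability gap. Approximating the individual completely positive blocks causes a separate loss, which we do not bound.

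\section*{Conclusion}

We have traced the completability gap to concave kinks of the recourse functions near the optimal first-stage decision. Their total cost in curvature grows only logarithmically. This makes the gap exponentially small for stable instances, and it keeps the relaxation exact for exponentially many sampled scenarios when the random costs are small. The same logarithm makes the gap positive in the limit, for any fixed number of shared moments. It remains open to find the exact exponent when $\vartheta<1$, and to describe the probability of exactness when $\eps\log S\to\kappa$.

\end{document}
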